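\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\newcommand{\eps}{\epsilon}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Res}{Res}
\DontPrintSemicolon

\begin{document}

\title{Sparsifying Networks for Biharmonic Distance Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{biharmonic distance} (BD) is the metric induced by the square of the graph Laplacian $L$. Unlike resistance distance, it can be distorted by a polynomial factor under spectral approximation. We show that it can nevertheless be preserved by a subgraph of nearly linear size. Every connected unweighted graph with $n$ nodes and minimum degree $d_{\min}$ has a reweighted subgraph with $O(n\log^2 n/\eps^2)$ edges in which every squared BD $\beta$ changes by at most $\eps(\beta+d_{\min}^{-2})$. For edge weights in $[1,W]$, error $\eps(\beta+1)$ costs a further factor $\log^2(nW)$. The additive term cannot be dropped, since purely relative error can require $\Omega(n^{3/2})$ edges. For regular unweighted graphs we obtain purely relative error for the whole operator $L^2$, and we determine the worst-case number of edges needed for this: it is
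\[
\Theta\Big(\frac{n\log n}{\eps^2\log(1/\eps)}\Big)\qquad\text{for } n^{-1/2}\le\eps\le 1/2 .
\]
The subgraphs are found deterministically in polynomial time in real arithmetic. The main tool is an inequality for Euclidean embeddings of arbitrary weighted graphs, proved by transporting a Gaussian measure onto the nodes.
\end{abstract}

\section{Introduction}

Distances defined through the Laplacian take all paths between two nodes into account, and are widely used in network analysis for this reason. The best understood is resistance distance. Much of its algorithmic theory rests on one structural fact: every graph has a reweighted subgraph with $O(n/\eps^2)$ edges that approximates the Laplacian, and hence all resistances, within a factor $1\pm\eps$~\cite{ST11,SS11,BSS12}.

The \emph{biharmonic distance} (BD) is obtained by replacing the Laplacian with its square. It originates in geometry processing~\cite{LRF10} and is used for edge centrality~\cite{YSLZ18}, second-order consensus~\cite{YYZZP22} and clustering~\cite{BLWN24}. Liu, Zehmakan and Zhang~\cite{LZZ24} gave local algorithms that answer pairwise and nodal BD queries on unweighted graphs with additive error. For a rapidly mixing graph, their pairwise sampling algorithms read few edges per query.

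This raises the question of whether one small set of edges can serve \emph{all} queries, with no assumption on mixing. Spectral sparsification does not answer it. Squaring is not operator monotone, and changing edge weights by one percent can multiply a squared BD by $\Omega(n)$, even in a regular graph (Lemma~\ref{lem:example}). To our knowledge, no subgraph of nearly linear size was known to preserve BD, even for regular graphs. Our contributions, all for connected simple graphs and $0<\eps\le1/2$, are the following.

\begin{itemize}
\item We prove an inequality for every Euclidean embedding of every weighted graph. After $O(\log n)$ directions are removed at each node, the total weighted length of the edges is at most $O(\sqrt{\log n})$ times the total length of the Laplacian of the embedding (Lemma~\ref{lem:transport}).
\item Using it, we give a deterministic polynomial-time algorithm, \texttt{Thin}. On any unweighted graph it keeps $O(n\log^2n/\eps^2)$ edges and preserves every squared BD $\beta$ within $\eps(\beta+d_{\min}^{-2})$. For weights in $[1,W]$ it keeps $O(n\log^2n\log^2(nW)/\eps^2)$ edges, with error $\eps(\beta+1)$ (Theorem~\ref{thm:queries}).
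\item On regular unweighted graphs, \texttt{Thin} approximates $L^2$ itself with $O(n\log n/(\eps^2\log(1/\eps)))$ edges (Theorem~\ref{thm:regular}). For $\eps\ge n^{-1/2}$ this is optimal up to a constant factor (Theorem~\ref{thm:lower}). In particular, the linear-size theorem of~\cite{BSS12} fails for $L^2$.
\item For unweighted graphs whose degrees differ by a factor at most $\kappa$, purely relative error for all pairs is possible with $O(\kappa n\log n/\eps^2)$ edges. For $\kappa=O(\sqrt n)$ it can require $\Omega(\kappa n)$ edges (Theorem~\ref{thm:hubs}).
\end{itemize}

\section{Preliminary}

\subsection{Notations}

Let $\calG=(V,E,c)$ be a connected simple undirected graph with $n\ge2$ nodes and edge weights $c_e>0$. It is \emph{unweighted} if all $c_e=1$. In that case $d_v$ is the degree of $v$, and $\kappa=d_{\max}/d_{\min}$. For $w\in\R^E$ put
\[
L_w=\sum_{uv\in E}w_{uv}(e_u-e_v)(e_u-e_v)^\top,
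\]
where $e_v$ is a standard basis vector. The Laplacian of $\calG$ is $L=L_c$, and $L^\dag$ is its pseudoinverse. A \emph{reweighted subgraph} $\calH$ is given by a vector $w\ge0$, and its edges are those with $w_e>0$. Each edge $uv$ gives two \emph{arcs}, $(v,u)$ and $(u,v)$.

For a matrix $\Psi$ with rows indexed by $V$, its row $v$ is $\Psi_v$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. We use the fact that the square root is operator monotone: if $A,B\succeq0$ and $A^2\preceq B^2$, then $A\preceq B$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Polynomial time means polynomially many real arithmetic operations and eigendecompositions.

\subsection{Problem Definition}

\begin{definition}[Pairwise and nodal BD~\cite{LRF10,YSLZ18,LZZ24}]
The BD between $s$ and $t$ is $b(s,t)=\|L^\dag(e_s-e_t)\|$. We write $\beta(s,t)=b(s,t)^2$ and $\beta(s)=\sum_t\beta(s,t)$. The same quantities in a connected reweighted subgraph $\calH$ carry the subscript $\calH$.
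\end{definition}

\begin{problem}
Find a reweighted subgraph $\calH$ with few edges such that $\beta_\calH(s,t)$ is close to $\beta(s,t)$ for all pairs $s,t$ simultaneously.
\end{problem}

We solve this problem through a stronger one about operators. A \emph{mass vector} is a vector $\mu\in\R^V$ with $\mu_v\ge1$ for all $v$ and $\sum_v\mu_v\le2n$. We always write $M=\diag(\mu)$.

\begin{definition}
A reweighted subgraph $w$ is a \emph{$(\mu,\eps)$-biharmonic sparsifier} if
\begin{equation}\label{eq:def}
\|M^{-1/2}(L_w-L)x\|\le\eps\,\|M^{-1/2}Lx\|\qquad\text{for all }x\in\R^V .
\end{equation}
\end{definition}

Let $\eps<1$. If $\mu$ is constant, Eq.~\eqref{eq:def} gives
\begin{equation}\label{eq:square}
(1-\eps)^2L^2\preceq L_w^2\preceq(1+\eps)^2L^2 .
\end{equation}
For general $\mu$ it gives the same relation between $M^{-1/2}LM^{-1/2}$ and $M^{-1/2}L_wM^{-1/2}$. Taking square roots yields
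\begin{equation}\label{eq:spectral}
(1-\eps)L\preceq L_w\preceq(1+\eps)L .
\end{equation}
Thus a biharmonic sparsifier is also a spectral sparsifier, and it is connected.

\subsection{Existing Algorithms}

Random projection stores all BDs in $O(n\log n/\eps^2)$ numbers~\cite{YSLZ18,YYZZP22}, but the result is not a graph and does not approximate $L^2$. The sparsifiers of~\cite{ST11,SS11,BSS12} are graphs, but their guarantee is Eq.~\eqref{eq:spectral}. The next lemma shows that this gives neither small relative error nor small additive error for BD.

\begin{lemma}\label{lem:example}
Let $r\ge1$ and $\ell\ge4$ be integers, and let $0<\eps\le1/2$. There is a $4r$-regular graph on $2r\ell$ nodes with a pair $s,t$ such that $\beta(s,t)=1/(8r^2)$, while $\beta_\calH(s,t)=\Omega(\eps^2\ell/r^3)$ for some $\calH$ with all weights in $[\frac1{1+\eps},\frac1{1-\eps}]$.
\end{lemma}

\begin{proof}
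Take blocks of $2r$ nodes indexed by $\mathbb Z_\ell$, and join consecutive blocks completely. For $s,t$ in one block, $e_s-e_t$ is an eigenvector with eigenvalue $4r$, which gives $\beta(s,t)$. Let $x$ equal $\sin(2\pi j/\ell)$ on block $j$. It is an eigenvector with eigenvalue $O(r/\ell^2)$, so $\|Lx\|^2=O(r^3/\ell^3)$.

Choose $s,t$ in block $0$. Give weight $1/(1-\eps)$ to the edges from $s$ to block $1$ and from $t$ to block $-1$. Give weight $1/(1+\eps)$ to the other edges at $s$ and $t$. Obtain $x'$ from $x$ by setting $x'_s=-x'_t=\eps\sin(2\pi/\ell)$. Then $w_{uv}(x'_u-x'_v)=x_u-x_v$ on every edge, so $L_wx'=Lx$. By Cauchy--Schwarz, $\beta_\calH(s,t)\ge(x'_s-x'_t)^2/\|L_wx'\|^2=\Omega(\eps^2\ell/r^3)$.
\end{proof}

\section{A New Inequality for Graph Embeddings}

Reweighting the edges at $v$ changes $(Lx)_v$ by a signed sum of edge currents. In Lemma~\ref{lem:example} these currents are far larger than $Lx$, so they have to cancel almost exactly. The next lemma shows that, in every graph, exact cancellation is needed in only a few directions at each node.

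\begin{lemma}\label{lem:transport}
Let $w\ge0$, $\Psi\in\R^{V\times k}$ and $\tau\ge1$. There are subspaces $U_v\subseteq\R^k$, each of dimension at most $4e^{14\tau^2}\ln n$, such that
\[
\sum_{(v,u)}w_{uv}\,\dist(\Psi_u-\Psi_v,\,U_v)\le\frac{\sqrt{2\ln n}}{\tau}\sum_{v}\|(L_w\Psi)_v\| .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a partition of Gaussian space.} Let $g$ be a standard Gaussian vector in $\R^k$, and let $p_1,\dots,p_{n'}$ be the distinct rows of $\Psi$. Consider the convex function
\[
F(\psi)=\Ex\max_i\big(\langle g,p_i\rangle-\psi_i\big)+\frac1{n'}\sum_i\psi_i .
\]
It is unchanged when a constant is added to $\psi$, and it is at least $\frac1{n'}\sum_i\psi_i-\min_i\psi_i$. Hence it has a minimizer $\psi$. Ties in the maximum have probability zero, so $F$ is differentiable. Its vanishing gradient says that each index attains the maximum with probability $1/n'$.

For a node $v$ with $\Psi_v=p_i$, write $\psi_v=\psi_i$ and let $C_v$ be the event that $i$ attains the maximum. Then $\mathbb P[C_v]\ge1/n$, and on $C_v$ we have, for every $u$,
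\[
s_{vu}(g):=\psi_u-\psi_v-\langle g,\Psi_u-\Psi_v\rangle\ge0 .
\]

\emph{Step 2: the total slack.} Put $g_v=\Ex[g\mid C_v]$ and $\bar s_{vu}=\Ex[s_{vu}(g)\mid C_v]=s_{vu}(g_v)\ge0$. By Jensen's inequality,
\[
e^{\|g_v\|^2}\le\Ex\big[e^{\langle g,g_v\rangle}\mid C_v\big]\le n\,e^{\|g_v\|^2/2},
\]
so $\|g_v\|\le\sqrt{2\ln n}$. The terms $\psi_u-\psi_v$ cancel between opposite arcs. Therefore
\begin{equation}\label{eq:slack}
\sum_{(v,u)}w_{uv}\bar s_{vu}=\sum_v\langle g_v,(L_w\Psi)_v\rangle\le\sqrt{2\ln n}\sum_v\|(L_w\Psi)_v\| .
\end{equation}

\emph{Step 3: the subspaces.} Fix $v$ and start with $U_v=\{0\}$. While some $u$ has $\dist(\Psi_u-\Psi_v,U_v)>\bar s_{vu}/\tau$, add $\Psi_u-\Psi_v$ to the span. When this stops, the claimed inequality follows from Eq.~\eqref{eq:slack}. It remains to bound the number $r$ of additions.

Let $u_i$ be the $i$-th node chosen, and let $\delta_i>0$ be the distance at that time. Let $q_1,\dots,q_r$ be the Gram--Schmidt basis of the added vectors. The variables $\gamma_i=\langle g,q_i\rangle$ are independent standard Gaussians, and
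\[
\sigma_i:=s_{vu_i}(g)/\delta_i=a_i-\gamma_i,
\]
where $a_i$ depends only on $\gamma_1,\dots,\gamma_{i-1}$. Moreover $\sigma_i\ge0$ on $C_v$, and $\Ex[\sigma_i\mid C_v]<\tau$. Define
\[
\theta=\mathbb P[\gamma_1>2\tau+2],\qquad f(\sigma)=\theta\max\Big\{0,\,1-\frac{\sigma}{2\tau}\Big\},\qquad Z_i=e^{f(\sigma_i)}\,\mathbb I_{\sigma_i\ge0}.
\]
Condition on $\gamma_1,\dots,\gamma_{i-1}$. If $a_i\le2\tau+2$, then $\sigma_i<0$ with probability at least $\theta$, so the conditional mean of $Z_i$ is at most $e^\theta(1-\theta)\le1$. Otherwise $f(\sigma_i)>0$ requires $\gamma_i>2$, which has probability below $1/10$. The conditional mean is then at most $1+(e^\theta-1)/10\le e^{\theta/4}$. Hence $\Ex\prod_iZ_i\le e^{r\theta/4}$.

On the other hand, $\Ex[f(\sigma_i)\mid C_v]\ge\theta/2$, so Jensen's inequality gives
\[
\Ex\prod_iZ_i\ge\mathbb P[C_v]\,e^{r\theta/2}\ge\frac1n\,e^{r\theta/2}.
\]
Thus $r\le4\ln n/\theta$. Finally, $\theta\ge(2\pi)^{-1/2}e^{-(2\tau+3)^2/2}\ge e^{-14\tau^2}$.
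\end{proof}

\section{Layering the Edges}

Lemma~\ref{lem:transport} bounds a sum over the whole graph. To bound an operator norm, we must also keep the error from accumulating at a single node. This is the purpose of the masses $\mu$, which we now choose.

\subsection{Choosing the Masses}

\begin{definition}
A \emph{layering} of $\calG$ is a partition of $E$ into nonempty sets $E_1,\dots,E_J$, together with numbers $D_j\ge1$ and $R_j>0$, with the following property. For each endpoint $u$ of an edge in $E_j$, there is a probability vector $\pi_{j,u}$ on $V$ whose entries are at most $1/D_j$ and which satisfies
\[
(e_u-\pi_{j,u})^\top L^\dag(e_u-\pi_{j,u})\le R_j .
\]
For $e\in E_j$ write $D_e=D_j$ and $R_e=R_j$. The \emph{load} of $v$ is $\lambda_v=\sum_{e\ni v}(1/D_e+c_eR_e)$.
\end{definition}

In words, a unit of current at an endpoint of layer $j$ can be spread over $D_j$ nodes with energy at most $R_j$. We want few layers, and loads not much larger than masses.

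\begin{lemma}\label{lem:unweighted}
Let $\calG$ be unweighted, and put $\mu_v=1+\sum_{u:uv\in E}1/d_u$. Then $\mu$ is a mass vector with $\mu_v\le1+\kappa$. There is a layering with $J\le1+\log_2\kappa$ and $\lambda_v\le4\mu_v$ for all $v$. Moreover,
\[
x^\top Mx\le3\|x\|^2+\frac4{d_{\min}}\,x^\top Lx\qquad\text{for all }x.
\]
\end{lemma}

\begin{proof}
Clearly $\sum_v\mu_v=2n$ and $\mu_v\le1+\kappa$. Let $D_j=2^{j-1}d_{\min}$ and $R_j=1/D_j$. Put $uv$ in layer $j$ if $D_j\le\min\{d_u,d_v\}<2D_j$, and omit empty layers. Let $\pi_{j,u}$ be uniform on the neighbors of $u$. Then $e_u-\pi_{j,u}=Le_u/d_u$, which has energy $1/d_u\le R_j$. Also
\[
\lambda_v\le\sum_{u:uv\in E}\frac4{\min\{d_u,d_v\}}\le4\sum_{u:uv\in E}\Big(\frac1{d_u}+\frac1{d_v}\Big)=4\mu_v .
\]
For the last claim, write $x^\top Mx=\|x\|^2+\sum_{(v,u)}x_v^2/d_u$ and use $x_v^2\le2x_u^2+2(x_u-x_v)^2$.
\end{proof}

\begin{lemma}\label{lem:weighted}
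Let all weights lie in $[1,W]$. In polynomial time one can find a layering and a mass vector with $J=O(\log n\log(nW))$ and $\lambda_v=O(\log(nW))\,\mu_v$, such that $x^\top Mx\le3\|x\|^2+4x^\top Lx$ for all $x$.
\end{lemma}

\begin{proof}
The effective resistance $\Res(uv)=(e_u-e_v)^\top L^\dag(e_u-e_v)$ of an edge lies in $[1/(nW),1]$. Group the edges by the power of two $R\le1$ for which $R/2<\Res(e)\le R$. There are at most $p=1+\log_2(nW)$ groups.

Within a group, the \emph{$D$-core} is what remains after repeatedly deleting nodes with fewer than $D$ remaining edges. For $D=1,2,4,\dots$, let the edges in the $D$-core but not in the $2D$-core form a layer with parameters $D$ and $R$. An endpoint $u$ of such an edge has at least $D$ neighbors in the group. By convexity of energy, the uniform distribution on them is a valid $\pi_{j,u}$. This gives the bound on $J$.

Each edge contributes two pieces to the loads, $1/D_e$ and $c_eR_e$, and both are at most $c_e$. We assign each piece to one endpoint. The piece $1/D_e$ goes to the endpoint deleted first in passing from the $D_e$-core to the $2D_e$-core. Each node receives at most $2$ per group in this way.

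By Kirchhoff's theorem, $c_e\Res(e)$ is the probability that $e$ lies in a weighted random spanning tree. These numbers therefore sum to at most $|S|$ over the edges inside any node set $S$. So we can repeatedly remove a node at which their remaining sum is at most $2$, and assign to it the pieces $c_eR_e$ of its remaining edges. Each node receives at most $4$ in this way.

Put $\alpha=2(2p+4)$ and $\mu_v=1+\lambda_v/\alpha$. Each node is assigned at most $\alpha/2$ in total, so $\sum_v\lambda_v\le\alpha n$ and $\mu$ is a mass vector. For a piece of the edge $uv$ assigned to $u$, use $x_u^2+x_v^2\le3x_u^2+2(x_u-x_v)^2$. This gives $\sum_v\lambda_vx_v^2\le\frac32\alpha\|x\|^2+4x^\top Lx$, which implies the last claim.
\end{proof}

\subsection{Splitting the Biharmonic Embedding}

Fix a layering and a mass vector. Let $\Pi$ be the orthogonal projection onto the complement of $M^{1/2}\one$, and put
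\[
\Phi=L^\dag M^{1/2}\Pi .
\]
The columns of $M^{1/2}\Pi$ sum to zero, so $M^{-1/2}L\Phi=\Pi$. On each layer we split $\Phi$ into a part with small Laplacian and a part with small energy.

\begin{lemma}\label{lem:split}
For each layer $j$ there are matrices $\Phi^j,\Theta^j\in\R^{V\times V}$ such that
\[
\Phi_v-\Phi_u=(\Phi^j_v-\Phi^j_u)+(\Theta^j_v-\Theta^j_u)\qquad\text{for all }uv\in E_j,
\]
and such that $S_j=M^{-1/2}L\Phi^j$ and $\Gamma_j=L^{1/2}\Theta^j$ satisfy $\|S_j\|_F^2\le2n/D_j$ and $\|\Gamma_j\|_F^2\le2nR_j$.
\end{lemma}

\begin{proof}
Let $V_j$ be the set of endpoints of $E_j$. Let $P_{s,u}$ be the probability that a random walk on $\calG$ from $s$ first meets $V_j$ at $u$, counting time zero. Let $T$ be the matrix whose row $s$ is $\sum_{u\in V_j}P_{s,u}\pi_{j,u}^\top$. Both $P$ and $T$ are row-stochastic, and the entries of $T$ are at most $1/D_j$. Define
\[
\Phi^j=L^\dag T^\top M^{1/2}\Pi,\qquad\Theta^j=L^\dag(P-T)^\top M^{1/2}\Pi .
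\]

Given a vector $f$, let $y$ vanish on $V_j$ and satisfy $Ly=f$ outside $V_j$. The column $Pe_u$ is harmonic outside $V_j$, so $(Pe_u)^\top Ly=0$. Since $f-Ly$ is supported on $V_j$, pairing it with $Pe_u$ gives $f-Ly=P^\top f$. Hence $L^\dag(f-P^\top f)=L^\dag Ly$ is constant on $V_j$. Applying this to the columns of $M^{1/2}\Pi$ proves the identity.

The columns of $T^\top M^{1/2}\Pi$ sum to zero, so $S_j=M^{-1/2}T^\top M^{1/2}\Pi$. Therefore
\[
\|S_j\|_F^2\le\sum_s\mu_s\sum_vT_{s,v}^2\le2n/D_j .
\]
By convexity,
\[
\|\Gamma_j\|_F^2\le\sum_s\mu_s\Big\|(L^\dag)^{1/2}\sum_{u\in V_j}P_{s,u}(e_u-\pi_{j,u})\Big\|^2\le2nR_j .\qedhere
\]
\end{proof}

\section{The Thin Algorithm}

Throughout this section, fix a layering and a mass vector with $\lambda_v\le\alpha\mu_v$ for all $v$, where $\alpha\ge1$. Until Theorem~\ref{thm:main}, assume $1/n\le\eps\le1/2$. Put
\[
\Lambda=\frac{\ln n}{\ln(1/\eps)}\ge1,\qquad m_0=\alpha Jn\Lambda .
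\]
Call $w$ \emph{admissible} if it is a $(\mu,1/2)$-biharmonic sparsifier and $\sum_{e\ni v}w_eR_e=\sum_{e\ni v}c_eR_e$ for every $v$.

Following Reis and Rothvoss~\cite{RR20}, we work in rounds. A round starts from an admissible $w$ with $m\ge C_0m_0/\eps^2$ edges, where $C_0$ is a large absolute constant. It replaces $w_e$ by $w_e(1+z_e)$ for some $z\in[-1,1]^m$. Writing $wz$ for the entrywise product, define
\[
Y(z)=M^{-1/2}L_{wz}\Phi .
\]
Since $\Phi M^{-1/2}Lx$ differs from $x$ by a constant vector, we have
\begin{equation}\label{eq:Y}
\|M^{-1/2}L_{wz}x\|\le\|Y(z)\|\,\|M^{-1/2}Lx\|\qquad\text{for all }x.
\end{equation}
So we want $\|Y(z)\|$ to be small, with many $z_e$ equal to $-1$.

\subsection{Directions of Small Error}

\begin{lemma}\label{lem:directions}
Let $w$ be admissible with $m\ge C_0m_0/\eps^2$ edges. Put $\eta^2=C_1m_0/m$, where $C_1$ is a suitable absolute constant independent of $C_0$. There are explicit $n\times n$ matrices $N_1,N_2\succeq0$ of trace at most $1$ with the following property. For all $n\times n$ matrices $A$ and $B$, each of the bounds
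\begin{align}
\|AY(z)B\|_F^2&\le\frac{\eta^2}m\,\Tr(AN_1A^\top)\,\|B\|_F^2\,\|z\|^2,\label{eq:a}\\
\|AY(z)B\|_F^2&\le\frac{\eta^2}m\,\|A\|_F^2\,\Tr(B^\top N_2B)\,\|z\|^2\label{eq:b}
\end{align}
holds for all $z$ in some subspace of $\R^m$ of codimension at most $m/10$.
\end{lemma}

\begin{proof}
In this proof, edges and arcs are those of $w$. We need three observations.

First, apply Lemma~\ref{lem:transport} with $\tau^2=1+\ln(1/\eps)/14$. For every $\Psi$ it gives subspaces $U_v$ of dimension at most $K=O(\ln n/\eps)=O(\Lambda/\eps^2)$. By Cauchy--Schwarz and admissibility,
\[
\sum_v\|(L_w\Psi)_v\|\le\sqrt{2n}\,\|M^{-1/2}L_w\Psi\|_F\le2\sqrt{2n}\,\|M^{-1/2}L\Psi\|_F .
\]
Hence
\begin{equation}\label{eq:length}
\sum_{(v,u)}w_{uv}\dist(\Psi_v-\Psi_u,U_v)=O(\sqrt{n\Lambda})\,\|M^{-1/2}L\Psi\|_F .
\end{equation}
For large $C_0$ we have $nJK\le m/40$.

Second, suppose nonnegative values on the arcs have sum $Q$. After discarding at most $m/40$ edges, every remaining arc has value at most $40Q/m$. We call this \emph{trimming}, and we impose $z_e=0$ on discarded edges.

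Third, suppose that on some subspace we have
\begin{equation}\label{eq:rep}
AY(z)B=\sum_{(v,u)}z_{uv}\,\mu_v^{-1/2}(Ae_v)\,r_{vu}
\end{equation}
for fixed row vectors $r_{vu}$. View the right side as a linear map on the coordinates not discarded. Its squared singular values sum to at most
\[
\Sigma=2\sum_v\frac{\|Ae_v\|^2}{\mu_v}\sum_{u:\ uv\text{ not discarded}}\|r_{vu}\|^2 .
\]
So at most $m/40$ further linear constraints ensure $\|AY(z)B\|_F^2\le(40\Sigma/m)\|z\|^2$.

In each case below, we obtain Eq.~\eqref{eq:rep} with at most $nJK$ constraints, trim twice, and bound $\Sigma$. The total codimension is then at most $m/10$.

\emph{Proof of Eq.~\eqref{eq:a}.} Let $N_1$ be diagonal, with entry $v$ equal to the number of edges at $v$ divided by $2m$. Take $\Psi=\Phi B$. Row $v$ of $Y(z)B$ is $\mu_v^{-1/2}\sum_uz_{uv}w_{uv}(\Psi_v-\Psi_u)$. Require this row to be orthogonal to $U_v$, which takes at most $K$ constraints per node. Then Eq.~\eqref{eq:rep} holds with $r_{vu}$ equal to the projection of $w_{uv}(\Psi_v-\Psi_u)$ onto $U_v^\perp$.

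By Eq.~\eqref{eq:length} and $M^{-1/2}L\Phi=\Pi$, the lengths $\|r_{vu}\|$ sum to $O(\sqrt{n\Lambda})\|B\|_F$. The values $\|Ae_v\|^2$ sum over the arcs $(v,u)$ to $2m\Tr(AN_1A^\top)$. After trimming both, each remaining arc has $\|r_{vu}\|^2=O(n\Lambda/m^2)\|B\|_F^2$ and $\|Ae_v\|^2=O(\Tr(AN_1A^\top))$. Thus
\[
\Sigma=O(n\Lambda/m)\,\Tr(AN_1A^\top)\,\|B\|_F^2,
\]
which proves Eq.~\eqref{eq:a}.

\emph{Proof of Eq.~\eqref{eq:b}.} With the matrices of Lemma~\ref{lem:split}, put
\[
N_2=\frac1{4nJ}\sum_j\big(D_jS_j^\top S_j+R_j^{-1}\Gamma_j^\top\Gamma_j\big),\qquad\sigma=\Tr(B^\top N_2B).
\]
Then $\Tr N_2\le1$, and
\begin{equation}\label{eq:sigma}
\sum_jD_j\|S_jB\|_F^2+\sum_jR_j^{-1}\|\Gamma_jB\|_F^2=4nJ\sigma .
\end{equation}
For each $j$, let $U_{v,j}$ be the subspaces obtained for $\Psi=\Phi^jB$. For all $v$ and $j$, require
\[
\sum_{u:\,uv\in E_j}z_{uv}w_{uv}(\Phi^j_v-\Phi^j_u)B\ \perp\ U_{v,j}.
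\]
For $uv\in E_j$, let $r'_{vu}$ be the projection of $w_{uv}(\Phi^j_v-\Phi^j_u)B$ onto $U_{v,j}^\perp$, and let $r''_{vu}=w_{uv}(\Theta^j_v-\Theta^j_u)B$. By Lemma~\ref{lem:split}, Eq.~\eqref{eq:rep} holds with $r_{vu}=r'_{vu}+r''_{vu}$.

Eq.~\eqref{eq:length}, Cauchy--Schwarz and Eq.~\eqref{eq:sigma} give
\[
\sum_{(v,u)}\sqrt{D_{uv}}\,\|r'_{vu}\|=O(\sqrt{n\Lambda})\sum_j\sqrt{D_j}\,\|S_jB\|_F=O\big(nJ\sqrt{\Lambda\sigma}\big).
\]
Since $L_w\preceq2L$ by Eq.~\eqref{eq:spectral}, we also have
\[
\sum_{(v,u)}\frac{\|r''_{vu}\|^2}{w_{uv}R_{uv}}\le\sum_j\frac2{R_j}\|L_w^{1/2}\Theta^jB\|_F^2\le\sum_j\frac4{R_j}\|\Gamma_jB\|_F^2=O(nJ\sigma).
\]
Trim both sums. Using $m\ge nJ$ and $\Lambda\ge1$, each remaining arc satisfies
\[
\|r_{vu}\|^2=O\Big(\frac{n^2J^2\Lambda\sigma}{m^2D_{uv}}+\frac{nJ\sigma}m\,w_{uv}R_{uv}\Big)=O\Big(\frac{nJ\Lambda\sigma}m\Big)\Big(\frac1{D_{uv}}+w_{uv}R_{uv}\Big).
\]
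By admissibility, the last factor sums over $u$ to at most $\lambda_v\le\alpha\mu_v$. Therefore $\Sigma=O(m_0/m)\|A\|_F^2\,\sigma$, which proves Eq.~\eqref{eq:b}.
\end{proof}

\subsection{Removing a Quarter of the Edges}

We find $z$ by a deterministic discrepancy walk, as in~\cite{PV23,LWZ25}. The potential is the barrier of~\cite{BSS12}, weighted by $N_1$ and $N_2$.

\begin{lemma}\label{lem:round}
Under the assumptions of Lemma~\ref{lem:directions}, one can find in polynomial time a vector $z\in[-1,1]^m$ such that at least $m/4$ of its entries equal $-1$, $\|Y(z)\|\le257\eta$, and
\begin{equation}\label{eq:load}
\sum_{e\ni v}z_ew_eR_e=0\qquad\text{for all }v.
\end{equation}
\end{lemma}

\begin{proof}
Define the $2n\times2n$ matrices
\[
\widehat Y(z)=\begin{pmatrix}0&Y(z)\\Y(z)^\top&0\end{pmatrix},\qquad N=\begin{pmatrix}N_1&0\\0&N_2\end{pmatrix}+\frac1nI .
\]
The largest eigenvalue of $\widehat Y(z)$ is $\|Y(z)\|$, and $\Tr N\le4$. Starting from $z=0$ and $\xi=\eta$, we maintain
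\begin{equation}\label{eq:barrier}
X:=(\xi I-\widehat Y(z))^{-1}\succ0,\qquad\Tr(NX)\le4/\eta .
\end{equation}
This implies $\|X\|\le4n/\eta$. A coordinate is \emph{frozen} if it equals $\pm1$. We take steps while fewer than $m/2$ coordinates are frozen.

\emph{The direction.} Let $\mathcal Z$ be the space of vectors that vanish on frozen coordinates, are orthogonal to $z$, and satisfy Eq.~\eqref{eq:load}. Its dimension is at least $m/2-n-1>3m/10$. Put $\rho=XNX$, and let $X_1,X_2$ and $\rho_1,\rho_2$ be the diagonal blocks of $X$ and $\rho$.

Apply Eq.~\eqref{eq:a} to $(A,B)=(X_1^{1/2},\rho_2^{1/2})$ and to $(I,I)$, and apply Eq.~\eqref{eq:b} to $(\rho_1^{1/2},X_2^{1/2})$. By counting dimensions, some unit vector $y\in\mathcal Z$ satisfies all three bounds. In particular, $\|Y(y)\|_F^2\le\eta^2$. A positive semidefinite $2\times2$ block matrix is at most twice its block diagonal, and $\Tr(N_iX_i)\le4/\eta$. So
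\[
\Tr\big(\rho\widehat Y(y)X\widehat Y(y)\big)\le4\|\rho_1^{1/2}Y(y)X_2^{1/2}\|_F^2+4\|X_1^{1/2}Y(y)\rho_2^{1/2}\|_F^2\le\frac{16\eta}m\Tr\rho .
\]
Consequently the quadratic form
\begin{equation}\label{eq:form}
\mathcal Q(y)=\frac{m\,\Tr(\rho\widehat Y(y)X\widehat Y(y))}{16\eta\Tr\rho}+\frac{\|Y(y)\|_F^2}{\eta^2}
\end{equation}
has minimum at most $2$ on the unit sphere of $\mathcal Z$. From now on, let $y$ be a minimizer, with its sign chosen so that $\Tr(\rho\widehat Y(y))\le0$.

\emph{The step.} Let $h$ be the largest number in $(0,1/(100n)]$ with $z+hy\in[-1,1]^m$. Replace $z$ by $z+hy$ and $\xi$ by $\xi+\delta$, where $\delta=256\eta h^2/m$. Put $\Delta=h\widehat Y(y)$. From $\mathcal Q(y)\le2$ and $m\ge n\ge2$ we get
\[
\|\Delta\|\,\|X\|\le\tfrac18,\qquad\delta\|X\|\le\tfrac18,\qquad4\Tr(\rho\Delta X\Delta)\le\tfrac\delta2\Tr\rho .
\]
The matrix $G=X^{1/2}(\Delta-\delta I)X^{1/2}$ has norm at most $1/4$. So the new matrix $X'=X^{1/2}(I-G)^{-1}X^{1/2}$ is positive definite, and $(I-G)^{-1}\preceq I+G+2G^2$. Using $(\Delta-\delta I)X(\Delta-\delta I)\preceq2\Delta X\Delta+2\delta^2X$, we obtain
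\[
\Tr(NX')-\Tr(NX)\le\Tr(\rho\Delta)-\delta\Tr\rho+4\Tr(\rho\Delta X\Delta)+4\delta^2\Tr(\rho X)\le0 .
\]
Thus Eq.~\eqref{eq:barrier} is maintained.

\emph{Termination.} Each step increases $\|z\|^2$ by $h^2$, so the values $h^2$ sum to at most $m$. Each step either freezes a coordinate or has $h=1/(100n)$, so there are $O(n^2m)$ steps. At the end, $\|Y(z)\|<\xi\le257\eta$ and at least $m/2$ coordinates are frozen. One of $z$ and $-z$ has the required properties.
\end{proof}

\subsection{Full Description of Algorithm}

Algorithm~\ref{alg:thin} repeats this round until few edges remain. The Gaussian partition and the subspaces $U_v$ are used only in the analysis. The algorithm finds each direction by an eigenvector computation.

\begin{algorithm}[h]
\caption{\texttt{Thin}$(\calG,\eps)$}\label{alg:thin}
\KwIn{A graph $\calG$; an accuracy $\eps$; a layering and a mass vector with $\lambda_v\le\alpha\mu_v$}
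\KwOut{A $(\mu,\eps)$-biharmonic sparsifier $w$}
$w\gets c$\;
\While{the number $m$ of edges of $w$ is at least $C_0m_0/\eps^2$}{
 Compute $\eta$ and $N$; set $z\gets0$ and $\xi\gets\eta$\;
 \While{fewer than $m/2$ entries of $z$ equal $\pm1$}{
  Compute $X$, $\rho$ and $\mathcal Z$\;
  $y\gets$ a unit minimizer of Eq.~\eqref{eq:form} on $\mathcal Z$ with $\Tr(\rho\widehat Y(y))\le0$\;
  $h\gets$ the largest step at most $1/(100n)$ with $z+hy\in[-1,1]^m$\;
  $z\gets z+hy$; $\xi\gets\xi+256\eta h^2/m$\;
 }
 \lIf{fewer than $m/4$ entries of $z$ equal $-1$}{$z\gets-z$}
 $w_e\gets w_e(1+z_e)$ for every edge $e$ of $w$\;
}
\Return $w$\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose $\calG$ has a layering with $J$ layers and a mass vector with $\lambda_v\le\alpha\mu_v$ for all $v$, where $\alpha\ge1$. For every $0<\eps\le1/2$, \texttt{Thin} runs in deterministic polynomial time and returns a $(\mu,\eps)$-biharmonic sparsifier whose number of edges is
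\[
O\Big(\alpha J\,\frac{n\log n}{\eps^2\log(1/\eps)}\Big).
\]
\end{theorem}

\begin{proof}
If $\eps<1/n$, the threshold $C_0m_0/\eps^2$ exceeds $n^2$ and $\calG$ itself is returned. Otherwise, as long as $w$ is admissible, Lemma~\ref{lem:round} shows that each round multiplies the number of edges by at most $3/4$. By Eq.~\eqref{eq:Y}, a round that starts with $m$ edges adds at most $257\sqrt{C_1m_0/m}$ to the error in Eq.~\eqref{eq:def}. These errors are dominated by a geometric series with sum $O(\eps\sqrt{C_1/C_0})$, which is at most $\eps$ for large $C_0$. Together with Eq.~\eqref{eq:load}, this shows by induction that $w$ stays admissible. There are $O(\log n)$ rounds, and the stopping rule gives the size.
\end{proof}

\section{Pairwise and Nodal Queries}

A biharmonic sparsifier preserves solutions of Laplacian systems in the Euclidean norm, which is the norm that defines BD.

\begin{lemma}\label{lem:solutions}
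Let $w$ be a $(\mu,\eps)$-biharmonic sparsifier with $\eps\le1/2$. For every $f\perp\one$,
\[
\|L_w^\dag f-L^\dag f\|\le2\eps\,\|M^{1/2}L^\dag f\| .
\]
\end{lemma}

\begin{proof}
Put $x=L^\dag f$, $r=L_w^\dag f-x$ and $y=L_w^\dag r$. Then $L_wy=r$ and $L_wr=(L-L_w)x$. Hence
\[
\|r\|^2=y^\top(L-L_w)x\le\eps\|M^{-1/2}Ly\|\,\|M^{1/2}x\|\le2\eps\|M^{-1/2}L_wy\|\,\|M^{1/2}x\|\le2\eps\|r\|\,\|M^{1/2}x\| .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:queries}
Let $\calG$ be a connected simple graph and let $0<\eps\le1/2$. In each case below, a reweighted subgraph $\calH$ with the stated properties can be found in deterministic polynomial time.
\begin{enumerate}
\item If $\calG$ is unweighted, then $\calH$ has $O(n\log n\log(2\kappa)/\eps^2)=O(n\log^2n/\eps^2)$ edges, and for all $s,t$,
\[
|\beta_\calH(s,t)-\beta(s,t)|\le\eps\big(\beta(s,t)+d_{\min}^{-2}\big),\qquad|\beta_\calH(s)-\beta(s)|\le\eps\big(\beta(s)+nd_{\min}^{-2}\big).
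\]
\item If all weights lie in $[1,W]$, then $\calH$ has $O(n\log^2n\log^2(nW)/\eps^2)$ edges, and the same bounds hold with $d_{\min}$ replaced by $1$.
\item If $\calG$ is unweighted, one may instead take $\calH$ with $O(\kappa n\log n/\eps^2)$ edges and $|\beta_\calH(s,t)-\beta(s,t)|\le\eps\beta(s,t)$ for all $s,t$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first two parts, apply Theorem~\ref{thm:main} with accuracy $\eps/24$ to the layering of Lemma~\ref{lem:unweighted} or Lemma~\ref{lem:weighted}. Put $a=1/d_{\min}$ or $a=1$, respectively. Let $x=L^\dag(e_s-e_t)$ and $b=\|x\|$. Then $x^\top Lx=x_s-x_t\le\sqrt2\,b$, so
\[
x^\top Mx\le3b^2+4\sqrt2\,ab\le4(b+a)^2 .
\]
Lemma~\ref{lem:solutions} gives $|b_\calH-b|\le\eps(b+a)/6$. Hence $|b_\calH^2-b^2|\le\eps(b+a)^2/2\le\eps(b^2+a^2)$. Summing over $t$ gives the nodal bound.

For the third part, use Lemma~\ref{lem:unweighted} with accuracy $\eps'=\eps/(6\sqrt{1+\kappa})$. Since $\mu_v\le1+\kappa$, Lemma~\ref{lem:solutions} gives $|b_\calH-b|\le\eps b/3$. The size follows from $J=O(\log(1/\eps'))$.
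\end{proof}

For a regular unweighted graph, Lemma~\ref{lem:unweighted} gives $J=1$ and $\mu_v=2$ for all $v$. Theorem~\ref{thm:main} then reads as follows.

\begin{theorem}\label{thm:regular}
For $0<\eps\le1/2$, every connected regular unweighted graph has a reweighted subgraph with $O(n\log n/(\eps^2\log(1/\eps)))$ edges such that
\[
\|L_wx-Lx\|\le\eps\|Lx\|\qquad\text{for all }x.
\]
In particular, Eq.~\eqref{eq:square} holds.
\end{theorem}

\section{Lower Bounds}

\subsection{Regular Graphs}

Theorem~\ref{thm:regular} is optimal even if only Eq.~\eqref{eq:square} is required.

\begin{theorem}\label{thm:lower}
Let $n^{-1/2}\le\eps\le1/2$. There is a connected regular unweighted graph with between $n/2$ and $n$ nodes for which every reweighted subgraph satisfying Eq.~\eqref{eq:square} has $\Omega(n\log n/(\eps^2\log(1/\eps)))$ edges.
\end{theorem}

\begin{proof}
We first note a consequence of Eq.~\eqref{eq:square}. Suppose $Lf=kf$ with $k>0$. Put $r=(L_w-L)f$ and $y=(L_w+kI)^{-1}r$. Then $(L_w^2-L^2)f=(L_w+kI)r$ and $\|Ly\|\le2\|L_wy\|\le2\|r\|$. Since $-3\eps L^2\preceq L_w^2-L^2\preceq3\eps L^2$, we have $\|r\|^2=y^\top(L_w^2-L^2)f\le3\eps\|Ly\|\,\|Lf\|$. Therefore
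\begin{equation}\label{eq:eigen}
\|(L_w-L)f\|\le6\eps k\|f\| .
\end{equation}

Let $D=\lceil\eps^{-2}\rceil$ and $q=\lfloor\log_Dn\rfloor\ge1$. Take the Cartesian product of $q$ complete graphs, of which $q-1$ have size $D$ and one has size $\lfloor n/D^{q-1}\rfloor$. It is regular and has $n'\in[n/2,n]$ nodes. Since $q=\Omega(\log n/\log(1/\eps))$, it suffices to show that $\Omega(n'/\eps^2)$ edges survive in each direction.

Fix a direction, with clique size $k\ge D\ge4$. Let $E'$ be its edge set, so that $|E'|=n'(k-1)/2$. Suppose $m'$ of these edges survive. If $m'>|E'|/4$ we are done, so assume $m'\le|E'|/4$.

For $1\le i\le k$, let $f_i$ be the indicator that this coordinate equals $i$, minus $1/k$. Then $Lf_i=kf_i$ and $\sum_i\|f_i\|^2=2|E'|/k$. A node whose coordinate is not $i$ has exactly one edge $e$ to a node whose coordinate is $i$. At that node, $(L_w-L)f_i$ equals $1-w_e$. So Eq.~\eqref{eq:eigen} gives
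\[
2\sum_{e\in E'}(w_e-1)^2\le\sum_i\|(L_w-L)f_i\|^2\le72\eps^2k|E'| .
\]
Taking square roots in Eq.~\eqref{eq:square} gives $L_w\succeq L/2$. Hence $\sum_{e\in E'}w_e=\frac12\sum_if_i^\top L_wf_i\ge|E'|/2$. The numbers $w_e-1$ thus sum to at least $|E'|/4$ over the surviving edges. By Cauchy--Schwarz, their squares sum to at least $|E'|^2/(16m')$. It follows that $m'\ge|E'|/(576\eps^2k)=\Omega(n'/\eps^2)$.
\end{proof}

\subsection{Irregular Graphs}

For unequal degrees, the additive term in Theorem~\ref{thm:queries}(1) cannot be removed, and the factor $\kappa$ in Theorem~\ref{thm:queries}(3) is necessary.

\begin{theorem}\label{thm:hubs}
Let $p\ge\kappa\ge18$ be integers, and let $\calG$ be the complete bipartite graph with sides of sizes $p$ and $\kappa p$. Every connected reweighted subgraph with $\beta(s,t)/4\le\beta_\calH(s,t)\le4\beta(s,t)$ for all $s,t$ has $\Omega(\kappa n)$ edges. For $p=\kappa$ this is $\Omega(n^{3/2})$.
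\end{theorem}

\begin{proof}
Call the nodes on the small side hubs. In $\calG$, two hubs have BD $\sqrt2/(\kappa p)$, and two non-hubs have BD $\sqrt2/p$. By symmetry and the triangle inequality, a hub and a non-hub have BD at least $1/(\sqrt2\,p)$.

Put $x_v=L_w^\dag e_v$, and let $\omega_v$ be the weighted degree of $v$ in $\calH$. The points $x_h$ of the hubs have a convex hull of diameter at most $3/(\kappa p)$. The point of each non-hub is at distance at least $1/(3p)$ from each $x_h$. For every node $v$,
\[
\sum_uw_{uv}(x_v-x_u)=e_v-\one/n .
\]
For a non-hub $u$ this gives $x_u=\bar x_u+(e_u-\one/n)/\omega_u$, where $\bar x_u$ lies in the hull. Hence $1/(3p)\le3/(\kappa p)+1/\omega_u$, so $\omega_u\le6p$.

Substituting into the equation at a hub $h$ gives
\[
\sum_uw_{uh}(x_h-\bar x_u)=y-\frac{\one^\top y}n\one,\qquad\text{where }y=e_h+\sum_u\frac{w_{uh}}{\omega_u}e_u .
\]
The left side has norm at most $3\omega_h/(\kappa p)$. Let $m_h$ be the number of edges of $\calH$ at $h$. If $m_h+1\le n/2$, Cauchy--Schwarz shows that the right side has squared norm at least $\|y\|^2/2\ge\omega_h^2/(72p^2m_h)$. This forces $m_h\ge\kappa^2/648$. If $m_h+1>n/2$, the same bound holds because $n\ge\kappa^2$. Summing over the $p$ hubs proves the claim.
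\end{proof}

\section{Related Work}

Earlier algorithmic work on BD estimates distances in a given graph~\cite{YSLZ18,YYZZP22,LZZ24}, uses them for centrality and clustering~\cite{BLWN24}, or adds links to reduce their sum~\cite{ZZ26}. That sum, $\sum_{s<t}\beta(s,t)=n\Tr((L^\dag)^2)$, depends only on the eigenvalues, so every spectral sparsifier preserves it. Individual distances depend on the eigenvectors as well. The pairwise and nodal queries studied here are those of Liu, Zehmakan and Zhang~\cite{LZZ24}. Their error is purely additive, whereas ours has a relative part.

The closest sparsification results are the linear-size theorem of Batson, Spielman and Srivastava~\cite{BSS12} and its discrepancy-based proofs~\cite{RR20,LWZ25}. The round structure and the walk in Lemma~\ref{lem:round} are adapted from these works and from~\cite{PV23}. Other work preserves degrees and resistances~\cite{CGPSSW18}, preserves $L^\dag$ on a subspace~\cite{LS18}, or gives singular value approximation~\cite{APPSV23}, for which optimal size was recently obtained~\cite{An26}. In these notions the error is measured against a first power of a Laplacian. Eq.~\eqref{eq:def} measures it against the square.

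The partition in Step~1 of Lemma~\ref{lem:transport} is the classical solution of semi-discrete optimal transport~\cite{AHA98}. The lemma is similar in spirit to theorems that bound the dimension of spaces of harmonic functions, due to Colding and Minicozzi~\cite{CM97}, Kleiner~\cite{Kl10}, and Benjamini, Duminil-Copin, Kozma and Yadin~\cite{BDKY15}. Those theorems use geometric or growth hypotheses. Lemma~\ref{lem:transport} uses only the number of nodes.

\section{Conclusion}

A reweighted subgraph of nearly linear size can answer all pairwise and nodal BD queries of an unweighted graph, up to a relative error and a small additive error. The same holds for weights between $1$ and a polynomial in $n$. For regular unweighted graphs the whole operator $L^2$ can be preserved, and we determined the worst-case size up to a constant factor when $\eps\ge n^{-1/2}$.

Three questions remain open. First, \texttt{Thin} takes polynomial time and is not a practical replacement for existing query algorithms, so a nearly linear-time construction would be valuable. Second, we do not know whether the factor $\log(2\kappa)$ in Theorem~\ref{thm:queries}(1) is needed. Third, Theorem~\ref{thm:lower} concerns the operator $L^2$, and preserving only the pairwise distances of a regular graph may take fewer edges.

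\end{document}
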